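# Semi-Flower Automata whose Lowest Holonomy Group is Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complete deterministic semi-flower automata are the decoders of finite maximal prefix codes, and their lowest holonomy group is the group of the code. It is classical that a code of this kind with a regular group is a composition of synchronized and uniform codes. We extend this to solvable groups, up to factors of bounded degree. A finite maximal prefix code with a solvable group is a composition of synchronized codes, uniform codes, and codes whose degree is 4 or a prime at most 53. In particular, apart from the cyclic groups of prime order, only finitely many primitive solvable groups occur. The main step concerns codes whose degree $d$ is prime, or which contain the $d$-th power of a letter. If the group of such a code is not cyclic, then some nonidentity element fixes at least $(d/57)^{1/3}$ points.

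**Keywords:** semi-flower automata, holonomy decomposition, prefix codes, solvable permutation groups

## 1 Introduction

The holonomy decomposition [4] builds a finite automaton from the groups that its words induce on certain sets of states. Singh and Krishna [12] computed it for circular semi-flower automata with at most two branch points going in. They found only cyclic groups, and proposed the study of semi-flower automata in general.

This paper concerns the lowest holonomy group, which acts on an image set of minimum size. It is trivial exactly when the automaton is synchronizing. A complete semi-flower automaton recognizes $X^*$ for a finite maximal prefix code $X$. Its lowest holonomy group is the group $G(X)$ of the theory of codes [2], and the degree of $G(X)$ is called the degree of $X$. Every transitive group is the group of some rational maximal prefix code [2], and also occurs in the syntactic monoid of $X^*$ for some finite code $X$ [1]. The question is what finiteness and maximality together impose.

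Two cases are classical. If $G(X)$ is regular, then $X$ is a composition of a uniform code and two synchronized codes; this goes back to Schützenberger [11], see [2, Chapter 11]. If $X$ is bifix, Perrin obtained strong restrictions on the transitivity and the minimal degree of $G(X)$ [8, 9]. For instance, $G(X)$ is then not a Frobenius group of degree at least 4 [2, Section 11.6]. These arguments use the fact that, for a bifix code of degree $d$, every long word has exactly $d$ parses. This fails for prefix codes. Nor does the general case reduce to the bifix one, since Perrin [7] constructed indecomposable finite maximal prefix codes that are neither synchronized nor bifix.

We prove the following for an arbitrary finite maximal prefix code $X$ of degree $d$.

- If $G(X)$ is primitive and has a nontrivial abelian normal subgroup, then it is cyclic of prime order, unless $d=4$ or $d$ is a prime at most 53 (Theorem 3.3).
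- If $G(X)$ is solvable, then $X$ is a composition of synchronized codes, uniform codes, and codes of these exceptional degrees (Theorem 3.4).
- If $d$ is a prime greater than 53, then $G(X)$ is cyclic or doubly transitive (Corollary 3.2).

Some exceptional degrees are unavoidable (Example 3.1), but we do not claim that 53 is optimal.

The main difficulty is that a letter may take arbitrarily long to bring a state onto its cycle, and different states may take very different times. We overcome it with a shortest word that produces the longest such delay. This word equalizes the delays, while almost no path labeled by it can meet the initial state.

Section 2 collects the background. The proofs are in Section 3, and Section 4 states what remains open.

## 2 Preliminaries

### 2.1 The Lowest Holonomy Group

All automata $\mathcal A=(Q,A,\delta,q_0,F)$ are finite, deterministic and complete. We write $qx$ for the state reached from $q$ by a word $x$, and $\varepsilon$ for the empty word.

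Let $\mathcal A$ be strongly connected. Its *degree* $d$ is the least value of $|Qx|$. A word $x$ with $|Qx|=d$ is *minimal*, and we call its image $Qx$ a *line*. Every state lies in a line. Every word maps a line bijectively onto a line, and we call such a bijection a *transport*.

For each line $I$ there is a minimal word $e$ with $Qe=I$ that fixes $I$ pointwise: take a suitable power of any word with image $I$. In particular, any line can be transported onto any other. The transports from $I$ to itself form a group $G(I)$, and it follows that the inverse of a transport is a transport. The group $G(I)$ is transitive, because $px=q$ with $p,q\in I$ gives $pxe=q$.

The permutation groups $G(I)$ are all isomorphic, and we denote them by $G$. For $d>1$, this is the holonomy group of height one [4]. The *fixity* $f$ of $G$ is the largest number of points fixed by a nonidentity element, with $f=0$ if $G$ is trivial.

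We use the following standard fact [3]. A primitive group with a nontrivial abelian normal subgroup has prime power degree $p^k$ and is a subgroup of the affine group $\mathrm{AGL}(k,p)$ acting on $\mathbb F_p^k$. This applies to every nontrivial primitive solvable group.

### 2.2 Semi-Flower Automata and Codes

A *semi-flower automaton* (SFA) is a strongly connected automaton with $F=\{q_0\}$ in which every cycle visits $q_0$ [5, 12]. Its *code* $X$ is the set of labels of the nonempty paths from $q_0$ to $q_0$ with no intermediate visit to $q_0$. This is a finite maximal prefix code, and every finite maximal prefix code arises in this way. The degree and the group depend only on $X$ [2, Section 9.5], and we write $d(X)$ and $G(X)$.

The code $X$ is *synchronized* if $d(X)=1$. It is *uniform* if $X=A^d$, in which case $G(X)$ is cyclic of degree $d$. If $Z$ is a prefix code with $X\subseteq Z^*$, then $X$ can be read as a code $Y$ over the alphabet $Z$. We write $X=Y\circ Z$ and call $X$ the *composition* of $Y$ and $Z$.

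**Theorem 2.1** ([2, Section 11.1]). *Let $X=Y\circ Z$, where all three are finite maximal prefix codes. Then $d(X)=d(Y)d(Z)$, and $G(X)$ embeds as a permutation group in the wreath product $G(Y)\wr G(Z)$.*

## 3 Main Results

Subsection 3.1 reduces the problem to automata in which distinct lines have small intersections. Subsection 3.2 excludes affine groups of composite degree other than 4. Subsection 3.3 proves the bound on the fixity, and Subsection 3.4 combines these results.

Throughout, $\mathcal A$ is an SFA with code $X$, degree $d$, group $G$ and fixity $f$.

### 3.1 Reduced Semi-Flower Automata

Let $\sim$ be a congruence of $\mathcal A$, and let $P$ be the class of $q_0$. The quotient automaton is an SFA, because some power of each of its cycles lifts to a cycle of $\mathcal A$. Let $Z$ be its code. A path starting in $P$ ends in $P$ exactly when its label is in $Z^*$. Hence $P$ is an SFA over the alphabet $Z$, and its code $Y$ satisfies $X=Y\circ Z$.

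Call an SFA *reduced* if any two distinct states have distinct images under some minimal word. The first part of the next proposition is due to Perrot [10]; see also [2, Section 11.1].

**Proposition 3.1.** *Let $\theta$ be a $G$-invariant equivalence on a line. Then $X=Y\circ Z$ for finite maximal prefix codes $Y$ and $Z$, where $G(Z)$ is the group induced by $G$ on the classes of $\theta$, and $G(Y)$ is the group induced on one class by its stabilizer. If $\theta$ is equality, then $Y$ is synchronized and $Z$ is the code of a reduced quotient of $\mathcal A$ with group $G$.*

*Proof.* Carry $\theta$ to all lines by transports. Put $p\sim q$ if $px\mathrel\theta qx$ for every minimal word $x$. This is a congruence, and it agrees with $\theta$ on each line. Define $P$, $Y$ and $Z$ as above. Choose a line $I$ containing $q_0$, and a minimal word $e$ with image $I$ that fixes $I$ pointwise.

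In the quotient, the image of $e$ is the set $\bar I$ of classes that meet $I$. No word merges two of them, so $\bar I$ is a line of the quotient. If a word $x$ permutes $\bar I$, then $xe$ permutes $I$ and induces the same permutation of $\bar I$. This gives $G(Z)$.

Next, $e\in Z^*$ and $Pe=P\cap I$. This set is a class of $\theta$ and no word merges two of its states, so it is a line of $P$. If $x\in Z^*$ permutes it, then $xe$ acts on it in the same way and permutes $I$. Conversely, every word that stabilizes $P\cap I$ is in $Z^*$. This gives $G(Y)$.

Finally, let $\theta$ be equality and $p\not\sim q$. Some minimal word sends $p$ and $q$ to distinct states of a line, and these states are inequivalent. The word is also minimal for the quotient, which is therefore reduced. □

**Proposition 3.2.** *If $\mathcal A$ is reduced, then two distinct lines have at most $f$ common states.*

*Proof.* Let $I$ and $J$ be lines with $|I\cap J|>f$. For a minimal word $x$, define $\beta_x:I\to J$ by $(q\beta_x)x=qx$. This is a transport that fixes $I\cap J$ pointwise. If $y$ is also minimal, then $\beta_x\beta_y^{-1}\in G(I)$ has more than $f$ fixed points, so $\beta_x=\beta_y$. Thus $q$ and $q\beta_x$ have the same image under every minimal word. They are equal, and $I=J$. □

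The next proposition recovers the classical regular case.

**Proposition 3.3.** *If $f=0$, then $G$ is cyclic and $X=U\circ V\circ W$, where $U$ and $W$ are synchronized and $V$ is uniform.*

*Proof.* By Proposition 3.1, after removing a synchronized factor $U$ we may assume that $\mathcal A$ is reduced. By Proposition 3.2 the lines are disjoint, so they are the classes of a congruence. A minimal word maps all lines to one, so the code $W$ of the quotient is synchronized.

Each word of $W$ permutes the line containing $q_0$. In an SFA, all letters that act as permutations act as one and the same circular permutation [12, Proposition 3.1]. Hence the remaining factor $V$ is uniform, and $G$ is cyclic. □

### 3.2 The Cycle of a Letter

Fix a letter $a$. Since every cycle visits $q_0$, the map $q\mapsto qa$ has exactly one cycle $C$. Let $n$ be its length, and identify the state $q_0a^t$ with $t\in\mathbb Z_n$. A large power of $a$ maps $Q$ into $C$, so $C$ contains a line. The translates of such a line are again lines.

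Let $B\subseteq C$ be a line and $x$ a minimal word. Put
$$K(t)=q_0a^tx\qquad(t\in\mathbb Z).$$
Then $K$ has period $n$ and maps every translate of $B$ bijectively onto $Qx$. In particular, $B$ tiles $\mathbb Z_n$. Part (i) of the next lemma is Tijdeman's dilation argument for tilings [14], and part (ii) follows Szegedy's argument for tiles of prime size [13].

**Lemma 3.1.**

*(i) If $r\ge1$ is coprime to $d$, then the values $K(rb)$, $b\in B$, are distinct.*

*(ii) If $d$ is prime and $\mathcal A$ is reduced, then every line in $C$ is a coset of the subgroup of order $d$ of $\mathbb Z_n$.*

*Proof.* Let $\chi$ be the indicator function of a fibre of $K$. Let $S$ be the shift, $(S\chi)(t)=\chi(t+1)$, and put $T_r=\sum_{b\in B}S^{rb}$. Then $T_1\chi=1$, so $\chi$ has mean $1/d$. If $T_r\chi=1$ and $\ell$ is prime, then
$$T_{r\ell}\chi\equiv T_r^{\ell}\chi=d^{\ell-1}\pmod \ell. \tag{1}$$

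(i) If $\ell\nmid d$, the values of $T_{r\ell}\chi$ are nonnegative, congruent to 1 modulo $\ell$, and have mean 1. They are therefore all 1. By induction, $T_r\chi=1$ for every $r$ coprime to $d$. Evaluating at $0$, for each fibre, gives the claim.

(ii) Take $r=1$ and $\ell=d$ in (1). The values of $T_d\chi$ are then $0$ or $d$, so $K(db)$ does not depend on $b\in B$. This holds for every minimal word $x$. Since $\mathcal A$ is reduced, $d(b-b')=0$ in $\mathbb Z_n$ for all $b,b'\in B$. As $|B|=d$, the claim follows. □

**Theorem 3.1.** *Let $d=p^k$ with $p$ prime and $k\geq1$. If $G\le\mathrm{AGL}(k,p)$, then $k=1$ or $d=4$.*

*Proof.* Let $m=p^sm'$ be the least period of $K$, where $p\nmid m'$. By Lemma 3.1(i) with $r=m'$, the elements of $B$ are distinct modulo $p^s$. In particular $s\ge1$.

Identify $Qx$ with $\mathbb F_p^k$ so that $G(Qx)$ acts by affine maps, and let $K_1,\dots,K_k$ be the coordinates of $K$. Let $V$ be the span of all shifts of these sequences over the algebraic closure of $\mathbb F_p$. For each $t$, the map $K(b)\mapsto K(b+t)$, $b\in B$, is a transport of $Qx$ onto itself and hence is affine. So the restriction to $B$ of any member of $V$ is a linear combination of $1,K_1,\dots,K_k$. Thus
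$$\dim V|_B\le k+1. \tag{2}$$

The shift $S$ has order exactly $m$ on $V$, and its eigenvalues are $m'$-th roots of unity. If all its Jordan blocks had size at most $p^{s-1}$, we would have
$$S^{m/p}-1=(S^{m'}-1)^{p^{s-1}}=0$$
on $V$. Hence some eigenvalue $\zeta$ has a block of size at least $j=p^{s-1}+1$.

The space of all sequences annihilated by $(S-\zeta)^j$ has dimension $j$, so it is contained in $V$. It consists of the sequences $\zeta^t\eta(t)$ with
$$(S-1)\bigl(S^{p^{s-1}}-1\bigr)\eta=0.$$
These $\eta$ include all sequences of period $p^{s-1}$, as well as $\eta_0(t)=\lfloor t/p^{s-1}\rfloor \bmod p$.

Let $B$ meet $N$ residue classes modulo $p^{s-1}$. Then $N\ge p^{k-1}$ and $\dim V|_B\ge N$. If $N=p^{k-1}$, some class contains two elements of $B$. The sequence $\eta_0$ separates them, so $\dim V|_B\ge N+1$. In either case $\dim V|_B\ge p^{k-1}+1$. By (2), $p^{k-1}\le k$, which forces $k=1$ or $p=k=2$. □

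### 3.3 Groups with Few Fixed Points

This subsection proves the following theorem.

**Theorem 3.2.** *Suppose that $d$ is prime, or that $a^d\in X$ for some letter $a$. If $G$ is not cyclic, then $d\le57f^3$.*

By Propositions 3.1 and 3.3, we may assume that $\mathcal A$ is reduced and $f\ge1$. If $d$ is prime, Lemma 3.1(ii) applies. In the other case, the relation $q_0a^d=q_0$ passes to the reduced quotient and gives $n=d$. In both cases $n=dg$ for an integer $g$, and the lines in $C$ are exactly the cosets of
$$L=\{0,g,\dots,(d-1)g\}.$$
We assume that
$$d>57f^3, \tag{3}$$
and show that $G$ is cyclic.

The *depth* $h(q)$ of a state $q$ is the least $i\ge0$ with $qa^i\in C$. The depth $h(I)$ of a line $I$ is the largest depth of its states.

**Lemma 3.2.** *All but at most $f$ states of a line $I$ have depth $h(I)$.*

*Proof.* We may assume $h(I)\ge1$. The line $J=Ia^{h(I)-1}$ is not contained in $C$. For a large multiple $N$ of $n$, the line $Ja^N$ lies in $C$ and contains $J\cap C$. By Proposition 3.2, $|J\cap C|\le f$. □

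A word $w$ *cuts* a state $q$ if $qu=q_0$ for some nonempty prefix $u$ of $w$. Let $c(w)$ be the number of states of $L$ that $w$ cuts. Words act injectively on $L$, so $c(wb)\le c(w)+1$ for every letter $b$.

A word $w$ is *closed* if $Lw\subseteq C$. A closed word is a *translation* if $tw=q_0w+t$ in $\mathbb Z_n$ for all $t\in L$. In inequalities, we represent the states of $C$ by the integers $0,\dots,n-1$.

**Lemma 3.3.** *Let $w$ be a closed word.*

*(i) If $w$ is a translation, then $0\le q_0w<(c(w)+1)g$.*

*(ii) If $w$ is not a translation, then $tw-t\in\mathbb Z_n$ takes each value at most $f$ times on $L$, and $c(w)>28f^2$.*

*Proof.* If $t\in L$ and $tw<t$, then $w$ cuts $t$. Otherwise $wa^{t-tw}$ would label a cycle at $t$ that avoids $q_0$. Hence the number $N$ of such $t$ is at most $c(w)$.

Let $Lw=L+\rho$ with $0\le\rho<g$. Write the least nonnegative residue of $tw-t$ modulo $n$ as $\rho+gi_t$, where $0\le i_t<d$. The sum of the integers $tw-t$ is $d\rho$, and it is also $d\rho+g\sum_t i_t-nN$. Therefore
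$$c(w)\ge N=\frac1d\sum_{t\in L}i_t. \tag{4}$$

(i) Every $i_t$ equals $\lfloor q_0w/g\rfloor$, so (4) gives the claim.

(ii) Suppose that $tw-t$ takes a value $\Delta\in\{0,\dots,n-1\}$ more than $f$ times. Then $wa^{n-\Delta}$ permutes $L$ with more than $f$ fixed points. It is the identity on $L$, so $w$ is a translation, a contradiction.

Thus each value of $i_t$ occurs at most $f$ times. By (4) and (3),
$$c(w)\ge\frac1d\sum_{j=0}^{d-1}\Bigl\lfloor\frac jf\Bigr\rfloor\ge\frac{d-f}{2f}>\frac{57f^2-1}{2}\ge28f^2. \qquad\square$$

Let $H$ be the largest depth of a state of $\mathcal A$. Every state is accessible from $q_0\in L$, so there are words $z$ with $h(Lz)=H$. Fix a **shortest** such word $z$, and put
$$r=za^H.$$
Every word ending in $r$ is closed. Call an integer $j\ge0$ *admissible for* a word $w$ if
$$h(Lw)>j-g\qquad\text{and}\qquad h(Lwa^jz)=H.$$
Every word $w$ has an admissible integer, namely the least $j$ with $Lwa^j=L$.

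**Lemma 3.4.** *If $j$ is admissible for $w$, then $c(wa^jr)\le c(w)+2f+2$.*

*Proof.* We first count the states $q$ of $I=Lw$ with $qa^i=q_0$ for some $1\le i\le j$. If $i<h(I)$, then $h(q)<h(I)$, and Lemma 3.2 allows at most $f$ such states. The range $h(I)\le i\le j$ contains at most $g$ integers. For these $i$ the lines $Ia^i$ are distinct cosets of $L$, so at most one contains $q_0$. Hence $a^j$ cuts at most $f+1$ states of $I$.

It remains to show that $r$ cuts at most $f+1$ states of $J=Ia^j$. If $H=0$, then $r$ is empty. Let $H\ge1$. By Lemma 3.2, all but at most $f$ states $q\in J$ satisfy $h(qz)=H$.

The word $z$ does not cut such a state. Otherwise $qz=q_0z'$ for a shorter word $z'$, so $h(Lz')=H$, contrary to the choice of $z$. Moreover $qza^i\notin C$ for $i<H$. Such a state can therefore be cut only at the last letter of $r$, and this happens for at most one state. □

The next lemma is the heart of the proof.

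**Lemma 3.5.** *If $j$ is admissible for $w$, then $wa^jr$ is a translation.*

*Proof.* We use induction on $|w|$. If $w=\varepsilon$, then $c(a^jr)\le2f+2\le28f^2$ by Lemma 3.4, and Lemma 3.3(ii) applies.

Let $w=vb$ with $b\in A$. Choose an integer $i$ admissible for $v$, and put
$$y=a^ir,\qquad y'=ba^jr.$$
We must show that $vy'$ is a translation.

Call a suffix $u$ of $v$ *suitable* if $i$ is admissible for $u$ and $j$ is admissible for $ub$. The word $v$ is suitable. By the induction hypothesis, $uy$ is a translation for every suitable $u$, and $uy'$ is a translation for every suitable $u\ne v$.

For suitable $u$, call $t\in L$ *ordinary for* $u$ if
$$h(tu)>i-g,\qquad h(tua^iz)=H,\qquad h(tub)>j-g,\qquad h(tuba^jz)=H.$$
By Lemma 3.2, at most $4f$ states of $L$ are not ordinary for $u$.

Suppose that $u$ cuts an ordinary state $t$. Then $tu=q_0u'$ for a proper suffix $u'$ of $u$. Since $q_0\in L$, the four conditions show that $u'$ is suitable. Writing
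$$D(u)=q_0uy'-q_0uy\in\mathbb Z_n,$$
we obtain
$$tuy'-tuy=D(u'). \tag{5}$$

*Claim.* For every suitable $u\neq v$, the residue $D(u)$ has a representative in the open interval
$$\Omega=\bigl(-(6f+3)g,\ (6f+4)g\bigr).$$

We prove the claim by induction on $|u|$. Both $uy$ and $uy'$ are translations.

If $c(u)\le4f$, then $c(ub)\le 4f+1$, and Lemma 3.4 gives $c(uy)\le6f+2$ and $c(uy')\le6f+3$. By Lemma 3.3(i),
$$0\le q_0uy<(6f+3)g,\qquad 0\le q_0uy'<(6f+4)g,$$
as required.

If $c(u)>4f$, then $u$ cuts an ordinary state $t$. Since $uy$ and $uy'$ are translations, the left side of (5) equals $D(u)$. Thus $D(u)=D(u')$ for a shorter suitable word $u'$. This proves the claim.

Now suppose that $vy'$ is not a translation. Since $vy$ is a translation, we have
$$tvy'-tvy=(tvy'-t)-q_0vy\qquad(t\in L).$$
These values lie in a single coset of $L$, and by Lemma 3.3(ii) each occurs at most $f$ times.

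If $t$ is ordinary for $v$ and is cut by $v$, then its value has a representative in $\Omega$, by (5) and the claim. The interval $\Omega$ contains at most $12f+7$ integers of any one class modulo $g$. Counting also the states that are not ordinary, we get
$$c(v)\le f(12f+7)+4f.$$
Lemma 3.4 now gives
$$c(vy')\le c(v)+1+(2f+2)\le12f^2+13f+3\le28f^2,$$
which contradicts Lemma 3.3(ii). □

*Proof of Theorem 3.2.* Assume (3), and let $Lw=L$. The integer $0$ is admissible for both $w$ and $\varepsilon$, so $wr$ and $r$ are translations by Lemma 3.5. For $t\in L$ we have $tw\in L$, and hence
$$q_0wr+t=twr=q_0r+tw.$$
Thus $tw-t$ is constant on $L$. Every element of $G(L)$ is therefore a power of $t\mapsto t+g$, and $G$ is cyclic. □

### 3.4 Solvable Groups

Call a degree *exceptional* if it is 4 or a prime at most 53.

**Theorem 3.3.** *Let $X$ be a finite maximal prefix code whose group is primitive and has a nontrivial abelian normal subgroup. Then $G(X)$ is cyclic of prime order, or $d(X)$ is exceptional.*

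*Proof.* We have $d=p^k$ and $G\le\mathrm{AGL}(k,p)$. By Theorem 3.1, either $d=4$ or $d=p$. In the latter case $f\le1$, because a nonidentity affine map of $\mathbb F_p$ has at most one fixed point. By Theorem 3.2, either $G$ is cyclic or $p\le57$, that is, $p\le 53$. A transitive cyclic group of degree $p$ has order $p$. □

**Theorem 3.4.** *Every finite maximal prefix code with a solvable group is a composition of finite maximal prefix codes, each of which is synchronized, uniform, or of exceptional degree.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial.

If $G$ is imprimitive, Proposition 3.1 gives $X=Y\circ Z$, where $Y$ and $Z$ have smaller degree. Their groups are quotients of subgroups of $G$, hence solvable, and the induction hypothesis applies.

If $G$ is primitive, Theorem 3.3 shows that either $d$ is exceptional or $G$ is cyclic of prime order. In the latter case $f=0$, and Proposition 3.3 applies. □

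**Corollary 3.1.** *Let $X$ be a finite maximal prime code whose degree has no prime factor at most 53, where "prime code" means prefix code as above. The following are equivalent.*

*(i) $G(X)$ is solvable.*

*(ii) $X$ is a composition of synchronized and uniform finite maximal prefix codes.*

*(iii) $G(X)$ embeds as a permutation group in an iterated wreath product of regular cyclic groups.*

*Proof.* By Theorem 2.1, the degree of each factor divides $d(X)$. No exceptional factor can therefore occur in Theorem 3.4, so (i) implies (ii). Theorem 2.1 also shows that (ii) implies (iii). Finally, an iterated wreath product of cyclic groups is solvable. □

**Corollary 3.2.** *Let $X$ be a finite maximal prefix code of prime degree $p>53$. Then $G(X)$ is either cyclic, or nonsolvable and doubly transitive. If moreover $p$ is not of the form $(q^k-1)/(q-1)$ with $q$ a prime power and $k\ge2$, then $G(X)$ is cyclic, alternating or symmetric.*

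*Proof.* By Burnside's theorem [3], a transitive group of prime degree $p$ is either a subgroup of $\mathrm{AGL}(1,p)$, or nonsolvable and doubly transitive. Theorem 3.3 gives the first assertion.

For $p>23$, a nonsolvable transitive group of degree $p$ is alternating, symmetric, or lies between $\mathrm{PGL}_k(q)$ and $\mathrm{P\Gamma L}_k(q)$ with $p=(q^k-1)/(q-1)$ [6]. This gives the second assertion, which is the only result of the paper that depends on the classification of finite simple groups. □

The exceptional factors cannot be dropped altogether.

**Example 3.1.** Consider the following SFA with $q_0=0$.

| | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $a$ | 1 | 2 | 0 | 0 | 2 |
| $b$ | 4 | 0 | 3 | 0 | 3 |

Its code is the classical bifix code $\{aaa,aaba,aabb,ab,baa,baba,babb,bba,bbb\}$, and its lines are $\{0,1,2\}$ and $\{0,3,4\}$. On the first line, $a$ induces $(0\,1\,2)$ and $ba$ induces $(0\,2)$. So $G$ is the solvable group $S_3$. By Theorem 2.1, a composition of synchronized and uniform codes that has degree 3 has a cyclic group. Hence this code is not such a composition.

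## 4 Conclusion

We have decomposed the codes of semi-flower automata with a solvable lowest holonomy group into synchronized and uniform codes, up to factors of degree at most 53. No restriction on the number of branch points is needed. For example, the dihedral group of a prime degree greater than 53 is never the lowest holonomy group of an SFA, although it contains a full cycle.

Two questions remain open here. The first is to find the exact set of exceptional degrees; we do not know whether any prime between 5 and 53 is needed. The second is whether only finitely many primitive groups other than the cyclic, alternating and symmetric ones occur. By Corollary 3.2, in prime degree this is now a question about the projective groups alone.
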